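# Upper and Lower Bounds on the Distance between Optimized Adaptive-Lasso and Generalized Ridge Estimators in Full-Rank Linear Regression with Correlated Explanatory Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

For orthogonal explanatory variables, the generalized ridge estimator and the adaptive-Lasso estimator with reciprocal least-squares weights are known to coincide once both are tuned by the same model selection criterion. We extend this equality to an inequality valid for every centered design of full column rank $k<n-1$. Let $R$ be the correlation matrix of the design, and let $\Delta^2$ be the maximum of $s'(R+R^{-1}-2I)s$ over sign vectors $s$. When both estimators are tuned by GCV with trace degrees of freedom, their fitted vectors are at most $10\{(n-1)/(n-k-1)\}^{5/2}\hat\sigma\Delta$ apart, where $\hat\sigma$ is the residual standard error. Related bounds hold for other criteria. A lower bound shows that, for smooth increasing criteria that diverge with the residual sum of squares, orthogonality is necessary for the two methods to be equivalent. Under GCV and normal errors, with $k\le(n-1)/2$ and the eigenvalues of $R$ bounded away from zero and infinity, the worst-case mean squared distance between the two fits has exact order $\sigma^2\Delta^2$.

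**Key words:** Adaptive-Lasso, Correlated explanatory variables, GCV criterion, Generalized ridge regression, Model selection criterion, Regularization parameters.

## 1. Introduction

Consider the linear regression of an $n$-dimensional response vector $y$ on an $n\times k$ matrix $X$. Both are centered, and $\mathrm{rank}(X)=k<n-1$. The columns of $X$ may be correlated. Write $\mathrm{RSS}(\beta)=\|y-X\beta\|^2$ for the residual sum of squares, and put

$$b=(X'X)^{-1}X'y,\qquad r_0=\mathrm{RSS}(b),\qquad \hat\sigma^2=\frac{r_0}{n-k-1}.$$

Throughout, we assume that $r_0>0$ and that every $b_j$ is nonzero. This excludes only a null set of responses.

The generalized ridge estimator (GRE; Hoerl & Kennard, 1970), denoted by $\hat\beta^{\rm GR}_\theta$, minimizes

$$\mathrm{RSS}(\beta)+\sum_{j=1}^k\theta_j\beta_j^2,\qquad \theta\in[0,\infty]^k, \tag{1.1}$$

where $\theta_j=\infty$ forces $\beta_j=0$. The adaptive-Lasso estimator (ALE; Zou, 2006), denoted by $\hat\beta^{\rm AL}_\lambda$, minimizes

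$$\mathrm{RSS}(\beta)+2\lambda\sum_{j=1}^k w_j|\beta_j|,\qquad \lambda\ge0. \tag{1.2}$$

We take $w_j=1/|b_j|$ unless stated otherwise. Both penalties act on the coefficients of the given variables, with no rotation to principal components. The parameters $\theta$ and $\lambda$ are commonly chosen by minimizing a model selection criterion (MSC), such as GCV (Craven & Wahba, 1979).

For diagonal $X'X$, Yanagihara (2018) solved the GCV problem for the GRE explicitly, and Ohishi, Yanagihara & Fujikoshi (2020) treated general criteria. Ohishi, Yanagihara & Kawano (2019, Theorems 3 and 4) proved that the optimized GRE then equals the optimized ALE. They asked whether this equality, or some other relationship, holds for general explanatory variables. Ohishi (2021) related multivariate generalized ridge regression to the adaptive group Lasso, again under orthogonality.

For general designs, a Lasso solution is known to be a GRE with data-dependent ridge parameters (Tibshirani, 1996; Grandvalet & Canu, 1999). That representation does not identify the ridge parameters that an MSC selects. Without orthogonality, their selection is a $k$-dimensional problem that does not separate into coordinates and need not be convex.

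This paper answers the question of Ohishi *et al.* (2019) in terms of one quantity. Let $R$ be the correlation matrix of the columns of $X$, and define $\Delta\ge0$ by

$$\Delta^2=\max_{s\in\{-1,1\}^k}s'(R+R^{-1}-2I)s. \tag{1.3}$$

It vanishes exactly for orthogonal designs. For every design, we bound the distance between the two GCV-optimized fits by an explicit multiple of $\hat\sigma\Delta$. For every continuous, strictly increasing MSC, we bound the distance from the optimized GRE to the adaptive-Lasso path, and the case $\Delta=0$ recovers the theorem of Ohishi *et al.* (2019). For smooth criteria that diverge with the RSS, we also prove a lower bound proportional to $\Delta$. It shows that orthogonality is necessary for equivalence, and that $\Delta$ is the correct order for well-conditioned designs.

Section 2 gives the basic inequality and the result for GCV. Section 3 treats other criteria. Section 4 gives the lower bound and its consequences, and Section 5 concludes. Proofs are collected in the Appendix.

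## 2. Distance between Two Estimators Optimized by the GCV-Minimization Method

Rescaling a column of $X$ leaves the adaptive-Lasso fit unchanged and only reparametrizes (1.1). We therefore give all columns unit length, so that $X'X=R$. Put

$$E=R-I,\qquad V=R^{-1},\qquad Q=R^{1/2}-R^{-1/2}.$$

The diagonal of $E$ is zero, and $Q^2=EVE=R+V-2I$. By convexity,

$$\|Qs\|\le\Delta\quad\text{whenever }\max_j|s_j|\le1. \tag{2.1}$$

If the eigenvalues of $R$ lie in $[1/\kappa,\kappa]$, then

$$\sum_{j=1}^k(V_{jj}-1)=\mathrm{tr}(EVE)\le\Delta^2\le k(\kappa-1)^2/\kappa . \tag{2.2}$$

The first inequality follows by averaging over $s$ in (1.3). The $V_{jj}$ are the variance inflation factors.

Let $G=\{R+\mathrm{diag}(\theta)\}^{-1}$. If some $\theta_j$ are infinite, this means the inverse of the block with finite $\theta_j$, padded with zeros. Then $\hat\beta^{\rm GR}_\theta=GX'y$. Its RSS and generalized degrees of freedom are

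$$r(\theta)=\mathrm{RSS}(\hat\beta^{\rm GR}_\theta),\qquad \mathrm{df}(\theta)=1+\mathrm{tr}(GR).$$

The optimality conditions for (1.2) give the ridge representation

$$\hat\beta^{\rm AL}_\lambda=\hat\beta^{\rm GR}_{\theta(\lambda)},\qquad \theta_j(\lambda)=\frac{\lambda}{|b_j\hat\beta^{\rm AL}_{\lambda,j}|}\in[0,\infty]. \tag{2.3}$$

Following Tibshirani (1996), we use $\mathrm{df}(\theta(\lambda))$ as the degrees of freedom of the ALE. When $R=I$, it equals $1+\sum_j(1-\lambda/b_j^2)_+$, which is the quantity used by Ohishi *et al.* (2019). The fitted vectors are denoted by $\hat y^{\rm GR}_\theta=X\hat\beta^{\rm GR}_\theta$ and $\hat y^{\rm AL}_\lambda=X\hat\beta^{\rm AL}_\lambda$.

For fixed $\theta$, correlation affects the degrees of freedom only at second order (see Appendix A.1 for the proof).

**Lemma 1.** *Put $c_j=1/(1+\theta_j)\in[0,1]$. Then*

$$0\le 1+\sum_{j=1}^kc_j-\mathrm{df}(\theta)\le\Delta^2/4 .$$

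For $\lambda>0$, define

$$F_\lambda(\theta)=r(\theta)+2\lambda\,\mathrm{df}(\theta),\qquad \tilde\beta_\lambda=b-\tfrac12(I+V)\psi_\lambda,\qquad \psi_{\lambda,j}=b_j\min\{1,\lambda/b_j^2\}.$$

The next theorem compares the ALE with the closed-form vector $\tilde\beta_\lambda$ and with every GRE (see Appendix A.2).

**Theorem 1.** *For every $\lambda>0$,*

$$\|\hat y^{\rm AL}_\lambda-X\tilde\beta_\lambda\|\le\tfrac12\sqrt\lambda\,\Delta. \tag{2.4}$$

*Moreover, for every $\theta\in[0,\infty]^k$,*

$$F_\lambda(\theta)-F_\lambda(\theta(\lambda))\ \ge\ \left(\|\hat y^{\rm GR}_\theta-\hat y^{\rm AL}_\lambda\|-2\sqrt\lambda\,\Delta\right)_+^2-9\lambda\Delta^2. \tag{2.5}$$

Thus the ALE minimizes $F_\lambda$ over all ridge parameters up to an error of $9\lambda\Delta^2$. Any GRE that does at least as well has its fit within $5\sqrt\lambda\,\Delta$ of $\hat y^{\rm AL}_\lambda$.

The GCV criteria of the two methods are

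$$\mathrm{GCV}_{\rm GR}(\theta)=\frac{r(\theta)/n}{\{1-\mathrm{df}(\theta)/n\}^2},\qquad \mathrm{GCV}_{\rm AL}(\lambda)=\mathrm{GCV}_{\rm GR}(\theta(\lambda)).$$

Theorem 1 leads to the following bound (see Appendix A.4).

**Theorem 2.** *Let $\hat\theta$ and $\hat\lambda$ be any minimizers of $\mathrm{GCV}_{\rm GR}$ and $\mathrm{GCV}_{\rm AL}$, respectively, and put $\rho=(n-1)/(n-k-1)$. Then*

$$\|\hat y^{\rm GR}_{\hat\theta}-\hat y^{\rm AL}_{\hat\lambda}\|\le10\rho^{5/2}\,\hat\sigma\,\Delta .$$

The bound is deterministic. It requires no assumption on sparsity, signal strength or the conditioning of $R$.

## 3. Distance between Two Estimators Optimized by the MSC-Minimization Method

As in Ohishi *et al.* (2019, 2020), a criterion is represented by a function $f(r,\nu)$ of the RSS and the degrees of freedom:

$$\mathrm{MSC}_{\rm GR}(\theta)=f(r(\theta),\mathrm{df}(\theta)),\qquad \mathrm{MSC}_{\rm AL}(\lambda)=\mathrm{MSC}_{\rm GR}(\theta(\lambda)).$$

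**Definition 1.** *The criterion is called monotone if it satisfies* (C1), *and regular if it satisfies the stronger condition* (C2).

(C1) *$f$ is continuous and strictly increasing in each argument on $[r_0,y'y]\times[1,k+1]$.*

(C2) *$f$ is continuously differentiable on $[r_0,\infty)\times[1,k+1]$, its partial derivatives $\dot f_r$ and $\dot f_\nu$ are positive, and $f(r,1)\to\infty$ as $r\to\infty$. The function $f$ depends on $y$ only through $r_0$.*

Every criterion of Ohishi *et al.* (2019, Definition 1) that is defined on the whole parameter range is monotone. From now on, $\hat\theta$ and $\hat\lambda$ denote arbitrary global minimizers of $\mathrm{MSC}_{\rm GR}$ and $\mathrm{MSC}_{\rm AL}$. They exist under (C1), as shown in Appendix A.3.

For a regular criterion, the set

$$\mathcal K=\{(r,\nu)\in[r_0,\infty)\times[1,k+1]: f(r,\nu)\le f(r_0,k+1)\}$$

is compact. Let $h_-$ and $h_+$ be the minimum and maximum over $\mathcal K$ of

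$$h(r,\nu)=\frac{\dot f_\nu(r,\nu)}{2\dot f_r(r,\nu)} .$$

These two positive numbers depend on neither $b$ nor $R$. The following theorem locates the optimized GRE near the adaptive-Lasso path (see Appendix A.3).

**Theorem 3.** *For a monotone criterion, there is $\lambda\ge0$ such that $\mathrm{RSS}(\hat\beta^{\rm AL}_\lambda)=r(\hat\theta)$, and every such $\lambda$ satisfies*

$$\|\hat y^{\rm GR}_{\hat\theta}-\hat y^{\rm AL}_\lambda\|\le5\sqrt\lambda\,\Delta . \tag{3.1}$$

*For a regular criterion, in addition,*

$$\min_{\lambda\ge0}\|\hat y^{\rm GR}_{\hat\theta}-\hat y^{\rm AL}_\lambda\|\le5\sqrt{h_+}\,\Delta . \tag{3.2}$$

Suppose that $R=I$. Then $\hat\beta^{\rm GR}_{\theta,j}=b_j/(1+\theta_j)$ determines $\theta_j$, so (3.1) gives $\hat\theta=\theta(\lambda)$. The two criteria therefore have the same minimum and the same set of optimized estimators. This is Theorem 4 of Ohishi *et al.* (2019).

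For the standard criteria we can also compare the two optimized fits directly. With $\alpha>0$, the generalized $C_p$ (Atkinson, 1980), the GIC (Nishii, 1984) and the extended GCV (Ohishi *et al.*, 2020) correspond to

$$f(r,\nu)=\begin{cases}r/\hat\sigma^2+\alpha\nu&(GC_p)\\ r\exp(\alpha\nu/n)&(\mathrm{GIC})\\ r/(1-\nu/n)^\alpha&(\mathrm{EGCV}).\end{cases}$$

All three are regular, and GCV is equivalent to EGCV with $\alpha=2$. For $GC_p$ we have $h_-=h_+=\alpha\hat\sigma^2/2$. Put $T=\exp(\alpha k/n)$ for GIC and $T=\rho^\alpha$ for EGCV. In these two cases, $r\le Tr_0$ on $\mathcal K$ and $h_+\le\alpha T\hat\sigma^2/2$. The next theorem is proved in Appendix A.4.

**Theorem 4.** *The inequality*

$$\|\hat y^{\rm GR}_{\hat\theta}-\hat y^{\rm AL}_{\hat\lambda}\|\le\frac{10}{\eta}\sqrt{h_+}\,\Delta$$

*holds in each of the following cases:*

1. *$GC_p$, with $\eta=1$;*
2. *EGCV with $\alpha\le2$, with $\eta=1/T$;*
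3. *GIC or EGCV with $T<2$, with $\eta=2/T-1$.*

## 4. Necessity of Orthogonality and Sharpness of the Bounds

The lower bound below concerns the entire adaptive-Lasso path, so it applies to every rule for choosing $\lambda$. It also allows weights $w_j=W_j(|b_j|)$, where each $W_j:(0,\infty)\to(0,\infty)$ is nonincreasing and tends to zero at infinity. This class contains all the negative powers of $|b_j|$ proposed by Zou (2006). The proof is in Appendix A.5.

**Theorem 5.** *For $\kappa\ge1$, $\gamma\ge1$ and $M>0$, there is $\delta=\delta(\kappa,\gamma,M)>0$ with the following property. Let the eigenvalues of $R$ lie in $[1/\kappa,\kappa]$, and fix $\bar h>0$ and weight functions as above. Then there are $\beta^\circ\in\mathbb R^k$ and positive numbers $\mu_1,\dots,\mu_k$ with sum one such that*

$$\inf_{\lambda\ge0}\|\hat y^{\rm GR}_{\hat\theta}-\hat y^{\rm AL}_\lambda\|\ge\delta\sqrt{\bar h}\,\Delta \tag{4.1}$$

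*for every response and every regular criterion satisfying*

$$\sum_{j=1}^k\mu_j(b_j-\beta_j^\circ)^2\le M^2\bar h,\qquad \bar h/\gamma\le h_-\le h_+\le\bar h. \tag{4.2}$$

Taking $\bar h=h_+$ shows that (3.2) is attained up to a factor depending only on bounds for $\kappa$ and $h_+/h_-$. Theorem 5 also gives the converse of the equivalence theorem (see Appendix A.6).

**Corollary 1.** *For a regular criterion and $w_j=1/|b_j|$, the following statements are equivalent:*

1. *The explanatory variables are orthogonal.*
2. *For every $y$ with $r_0>0$ and all $b_j\ne0$, the optimized GREs and the optimized ALEs form the same set.*
3. *For almost every centered $y$, some optimized GRE equals $\hat\beta^{\rm AL}_\lambda$ for some $\lambda\ge0$.*

The ellipsoid in (4.2) is wide enough to absorb sampling noise in any dimension. Suppose that $y$ is obtained by centering $X\beta+\varepsilon$, where $\varepsilon\sim N_n(0,\sigma^2I)$. For any measurable choice of the GCV minimizers, define

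$$\mathcal D(X)=\frac1{\sigma^2}\sup_{\beta\in\mathbb R^k}\mathbb E_\beta\|\hat y^{\rm GR}_{\hat\theta}-\hat y^{\rm AL}_{\hat\lambda}\|^2 .$$

Its order is given by the following corollary (see Appendix A.6).

**Corollary 2.** *Assume normal errors, $w_j=1/|b_j|$ and $k\le(n-1)/2$.*

1. *If the eigenvalues of $R$ lie in $[1/\kappa,\kappa]$, then*
$$\delta_\kappa\Delta^2\le\mathcal D(X)\le3200\,\Delta^2,$$
*where $\delta_\kappa>0$ depends only on $\kappa$.*
2. *Let $k=k_n\ge2$, and let $X$ be obtained by centering and scaling a matrix of independent standard normal variables. As $n\to\infty$, $n\mathcal D(X)/k^2$ is bounded away from zero and infinity in probability. In particular, $\mathcal D(X)\to0$ in probability if and only if $k=o(\sqrt n)$.*

For the designs in part 2, the mean squared distance is negligible compared with the least-squares risk $k\sigma^2$ whenever $k=o(n)$.

## 5. Conclusion

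The equality of the optimized ALE and GRE under orthogonality is the case $\Delta=0$ of an inequality that holds for all full-rank designs. For regular criteria, the exact equality extends to no other design. For GCV with normal errors, $k\le(n-1)/2$ and a well-conditioned design, the worst-case mean squared distance between the fits has order $\sigma^2\Delta^2$. When $\Delta$ is small, the $k$-dimensional search for ridge parameters can therefore be replaced by a one-dimensional search along the adaptive-Lasso path, with a guaranteed error.

Two questions are not settled here. First, the constant in the lower bound must depend on the conditioning. Both GCV fits stay within $\{(\rho^2-1)r_0\}^{1/2}$ of $Xb$, whereas $\Delta\to\infty$ as $R$ becomes singular, and we have not determined the exact order for nearly singular designs. Second, for criteria outside Theorem 4, our upper bound concerns the distance to the adaptive-Lasso path, not to its optimized point.

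## Appendix

### A.1. Proof of Lemma 1

Let $C=\mathrm{diag}(c_1,\dots,c_k)$. The matrix $I+C^{1/2}EC^{1/2}=I-C+C^{1/2}RC^{1/2}$ is positive definite and has the same determinant as $I+EC$. Hence $N=(I+EC)^{-1}$ exists for all $c\in[0,1]^k$, and

$$G=C^{1/2}(I+C^{1/2}EC^{1/2})^{-1}C^{1/2}=CN,\qquad N=I-EG. \tag{A.1}$$

In particular, $G$ is symmetric and is a smooth function of $c$ on the closed cube. We have $0\preceq G\preceq V$ for finite $\theta$, and hence for all $\theta$ by continuity.

By (A.1) and symmetry, $G=C-CEG=C-GEC$. Put $m_j=(EGE)_{jj}\ge0$. Since $E_{jj}=0$,

$$(EG)_{jj}=-c_jm_j,\qquad G_{jj}=c_j+c_j^2m_j .$$

Therefore

$$\mathrm{tr}(GR)=\sum_jc_j-\sum_jc_j(1-c_j)m_j .$$

The lemma follows from $0\le c_j(1-c_j)\le1/4$ and $\sum_jm_j\le\mathrm{tr}(EVE)\le\Delta^2$. ∎

### A.2. Proof of Theorem 1

Replacing $y$ by $y/\sqrt\lambda$ reduces the theorem to the case $\lambda=1$. Write $\psi$ for the vector $\psi_\lambda$ at $\lambda=1$, and put $c_j^0=(1-b_j^{-2})_+$. Then

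$$\psi_j=(1-c_j^0)b_j,\qquad|\psi_j|\le1,\qquad\psi_j^2\le\psi_jb_j,\qquad1-\psi_jb_j=(1-b_j^2)_+ .$$

For a given $\theta$, define

$$d=b-\hat\beta^{\rm GR}_\theta,\qquad u=Rd,\qquad e=u-d=Ed,\qquad a=b+e=\hat\beta^{\rm GR}_\theta+u .$$

The normal equations state that $u_j=\theta_j\hat\beta^{\rm GR}_{\theta,j}$ if $\theta_j<\infty$, and $\hat\beta^{\rm GR}_{\theta,j}=0$ otherwise. Equivalently,

$$\hat\beta^{\rm GR}_\theta=Ca,\qquad u=(I-C)a. \tag{A.2}$$

We work with the sum and the difference of $u$ and $d$, a device from the theory of monotone operators (Minty, 1962). Let $P=(R^{1/2}+R^{-1/2})/2$. It commutes with $Q$, and $P^2=I+Q^2/4$. Put

$$x=R^{1/2}d-P\psi,\qquad \xi=\|x\|=\|\hat y^{\rm GR}_\theta-X\tilde\beta_\lambda\|.$$

Direct expansion gives

$$\tfrac12(u+d)-\psi=Px+\tfrac14Q^2\psi,\qquad e=Qx+PQ\psi, \tag{A.3}$$

$$(u-\psi)'(d-\psi)=\xi^2-\tfrac14\|Q\psi\|^2. \tag{A.4}$$

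Also, (A.2) gives

$$u_j+d_j=2u_j-e_j=2(1-c_j)b_j+(1-2c_j)e_j. \tag{A.5}$$

*Step 1: an expansion of the criterion.* Define

$$\Pi=\sum_jc_j(1-b_j^2)_+\ge0,\qquad\tau_j=(1-2c_j)\psi_j,\qquad s_j=(c_j-c_j^0)\psi_j .$$

The entries of $\tau$ and $s$ lie in $[-1,1]$, and $\tau+2s$ does not depend on $\theta$. We have

$$r(\theta)=r_0+u'd=r_0+(u-\psi)'(d-\psi)+\psi'(u+d)-\|\psi\|^2,$$

and (A.5) yields $\psi'(u+d)+2\sum_jc_j=2\psi'b+2\Pi+\tau'e$. Substituting (A.3) and (A.4), we obtain

$$r(\theta)+2\sum_jc_j=K_0+\xi^2+2\Pi+\tau'Qx-2s'PQ\psi, \tag{A.6}$$

where $K_0$ does not depend on $\theta$.

*Step 2: the last two terms of* (A.6). By (A.5),

$$(c_j-c_j^0)b_j=-\{\tfrac12(u_j+d_j)-\psi_j\}+\tfrac12(1-2c_j)e_j .$$

Multiply by $s_j$ and sum over $j$. With $\tilde s_j=(1-2c_j)s_j$, the inequality $\psi_j^2\le\psi_jb_j$ and (A.3) give

$$\|s\|^2\le-s'Px-\tfrac14s'Q^2\psi+\tfrac12\tilde s'Qx+\tfrac12\tilde s'PQ\psi .$$

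Put $z=(\|s\|^2+\Delta^2/4)^{1/2}$. By (2.1) and $|\tilde s_j|\le|s_j|$, both $\|Ps\|$ and $\|P\tilde s\|$ are at most $z$. Hence

$$z^2-\tfrac14\Delta^2\le z\xi+\tfrac14\Delta^2+\tfrac12\Delta\xi+\tfrac12z\Delta .$$

This rearranges to $(z-\Delta)(z+\Delta/2)\le\xi(z+\Delta/2)$, so $z\le\xi+\Delta$. It follows that

$$|\tau'Qx-2s'PQ\psi|\le\Delta\xi+2z\Delta\le3\Delta\xi+2\Delta^2. \tag{A.7}$$

*Step 3: the ALE.* Use an asterisk for quantities evaluated at $\theta(1)$, and write $\beta^*$ for the ALE. The numbers $u_j^*$ and $\psi_j$ are subgradients of $t\mapsto|t|/|b_j|$ at $\beta_j^*$ and at $b_j-\psi_j$, respectively. Monotonicity of subgradients gives

$$D_j:=(u_j^*-\psi_j)(\psi_j-d_j^*)\ge0 .$$

If $|b_j|<1$ and $\beta_j^*\ne0$, then $\psi_j=b_j$, and (2.3) gives $c_j^*\le|b_j\beta_j^*|\le|\beta_j^*|/|b_j|$. In that case,

$$D_j=(u_j^*-b_j)\beta_j^*\ge\frac{|\beta_j^*|}{|b_j|}(1-b_j^2)\ge c_j^*(1-b_j^2).$$

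All other indices contribute zero to $\Pi_*$. Thus $\sum_jD_j\ge\Pi_*$, and (A.4) implies

$$\xi_*^2+\Pi_*\le\Delta^2/4. \tag{A.8}$$

This proves (2.4).

*Step 4: comparison.* By (A.7) and (A.8), the right side of (A.6) at $\theta(1)$ is at most $K_0+4\Delta^2$. At an arbitrary $\theta$, it is at least $K_0+\xi^2-3\Delta\xi-2\Delta^2$. Lemma 1 now gives

$$F_1(\theta)-F_1(\theta(1))\ge\xi^2-3\Delta\xi-\tfrac{13}2\Delta^2\ge(\xi-\tfrac32\Delta)^2-9\Delta^2 .$$

Since $\|\hat y^{\rm GR}_\theta-X\beta^*\|\le\xi+\xi_*\le\xi+\Delta/2$, inequality (2.5) follows. ∎

### A.3. Proof of Theorem 3

The objective (1.2) is strictly convex. Its minimizer is continuous in $\lambda$, equals $b$ at $\lambda=0$, and vanishes for all large $\lambda$. The function $r_{\rm AL}(\lambda)=\mathrm{RSS}(\hat\beta^{\rm AL}_\lambda)$ is continuous and nondecreasing, with range $[r_0,y'y]$.

Each $1/\{1+\theta_j(\lambda)\}$ is continuous and eventually zero, and $\mathrm{MSC}_{\rm GR}$ is continuous in $c\in[0,1]^k$ by (A.1). Hence both criteria attain their minima.

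Comparing the GRE with $\beta=0$ in (1.1) shows that $r(\hat\theta)\le y'y$. So there is $\lambda$ with $r_{\rm AL}(\lambda)=r(\hat\theta)$. If $\lambda=0$, both estimators equal $b$. Otherwise, optimality of $\hat\theta$ and (C1) give $\mathrm{df}(\hat\theta)\le\mathrm{df}(\theta(\lambda))$. Thus $F_\lambda(\hat\theta)\le F_\lambda(\theta(\lambda))$, and (2.5) yields (3.1).

Now assume (C2). If $\lambda\le h_+$, then (3.2) follows from (3.1). Suppose that $\lambda>h_+$. Let $(\hat r,\hat\nu)$ and $(r_1,\nu_1)$ be the values of $(r,\mathrm{df})$ at $\hat\theta$ and $\theta(h_+)$, so that $r_1\le\hat r$. By (2.5), it suffices to show that

$$\hat r+2h_+\hat\nu\le r_1+2h_+\nu_1 .$$

Suppose this fails. Then $(r_1-\hat r)+2h(\nu_1-\hat\nu)<0$ for every $h\in(0,h_+]$. Let $\phi(t)$, $0\le t\le1$, be the value of $f$ along the segment from $(\hat r,\hat\nu)$ to $(r_1,\nu_1)$. Comparison with $\theta=0$ gives $\phi(0)\le f(r_0,k+1)$.

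Whenever $\phi(t)\le\phi(0)$, the corresponding point therefore belongs to $\mathcal K$, and so $\phi'(t)<0$. The minimum of $\phi$ can thus be attained only at $t=1$. Hence $\phi(1)<\phi(0)$, which contradicts the optimality of $\hat\theta$. ∎

### A.4. Proofs of Theorems 2 and 4

For $GC_p$, the criterion is a positive multiple of $F_{h_+}$. Both $\hat\theta$ and $\theta(\hat\lambda)$ do at least as well as $\theta(h_+)$. By (2.5), both fits lie within $5\sqrt{h_+}\Delta$ of $\hat y^{\rm AL}_{h_+}$. This proves case 1 of Theorem 4.

For the other cases, put $\hat f=\mathrm{MSC}_{\rm AL}(\hat\lambda)\le f(r_0,k+1)$. The level curve $f=\hat f$ is the graph $\nu=\Phi(r)$, where

$$\Phi(r)=\frac n\alpha\log(\hat f/r)\quad(\mathrm{GIC}),\qquad\Phi(r)=n\{1-(r/\hat f)^{1/\alpha}\}\quad(\mathrm{EGCV}).$$

Its derivative is a negative multiple of $r^{p-1}$, with $p=0$ for GIC and $p=1/\alpha$ for EGCV. Put $H(r)=-1/\{2\Phi'(r)\}$, and define $\bar r$ by $\Phi(\bar r)=1$.

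Let $\theta$ be either $\hat\theta$ or $\theta(\hat\lambda)$, and write $r_1=r(\theta)$. Then $1\le\mathrm{df}(\theta)\le\Phi(r_1)$, so $r_0\le r_1\le\bar r\le Tr_0$. For $r\in[r_0,\bar r]$, the point $(r,\Phi(r))$ belongs to $\mathcal K$, and hence $H(r)=h(r,\Phi(r))\le h_+$.

Let $\lambda_*$ be the smallest $\lambda\ge0$ for which $r_{\rm AL}(\lambda)\ge\bar r$ or $\lambda\ge H(r_{\rm AL}(\lambda))$. It is the same for both choices of $\theta$. Put $r_*=r_{\rm AL}(\lambda_*)$. By continuity,

$$r_*\le\bar r,\qquad\lambda_*\le H(r_*),$$

with equality in at least one of the two. In particular, $\lambda_*\le h_+$. If $\lambda_*=0$, then $\bar r=r_0$ and both optimized estimators equal $b$. Assume that $\lambda_*>0$.

Optimality of $\hat\lambda$ gives $\mathrm{df}(\theta(\lambda_*))\ge\Phi(r_*)$. Therefore

$$\begin{aligned}F_{\lambda_*}(\theta)-F_{\lambda_*}(\theta(\lambda_*))&\le r_1-r_*+2\lambda_*\{\Phi(r_1)-\Phi(r_*)\}\\&\le r_1-r_*+2H(r_*)\{\Phi(r_1)-\Phi(r_*)\}\\&=\int_{r_*}^{r_1}\{1-(r/r_*)^{p-1}\}\,dr=:B_p .\end{aligned}$$

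The second inequality holds because either $\lambda_*=H(r_*)$ or $r_*=\bar r\ge r_1$. The quantity $B_p$ is nonincreasing in $p$, whichever of $r_1$ and $r_*$ is larger.

Put $x_1=(r_1-r_0)^{1/2}$, $x_*=(r_*-r_0)^{1/2}$ and $t=\|\hat y^{\rm GR}_\theta-\hat y^{\rm AL}_{\lambda_*}\|$. Since $x_1$ and $x_*$ are the distances of the two fits from $Xb$, we have $|x_1-x_*|\le t$. Both lie in the interval $\mathcal I=[0,\{(T-1)r_0\}^{1/2}]$.

In case 2 we have $p\ge1/2$. The derivative of $(r_0+x^2)^{1/2}$ is at most $(1-1/T)^{1/2}$ on $\mathcal I$, so

$$B_p\le B_{1/2}=(\sqrt{r_1}-\sqrt{r_*})^2\le(1-1/T)t^2 .$$

In case 3, both $x^2/(r_0+x^2)$ and $x/(r_0+x^2)$ are increasing on $\mathcal I$, because $T<2$. Hence

$$B_p\le B_0=\int_{x_*}^{x_1}2(x-x_*)\frac{x(x+x_*)}{r_0+x^2}\,dx\le2(1-1/T)t^2 .$$

In both cases $B_p\le(1-\eta)t^2$, with $0<\eta\le1$. Put $\epsilon=\sqrt{\lambda_*}\Delta$. Then (2.5) gives

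$$(t-2\epsilon)_+^2-9\epsilon^2\le(1-\eta)t^2 .$$

If $t>5\epsilon/\eta$, this says $\eta t^2\le4\epsilon t+5\epsilon^2\le5\epsilon t$, a contradiction. Hence $t\le5\sqrt{h_+}\Delta/\eta$ for both choices of $\theta$. The triangle inequality completes the proof of Theorem 4.

For GCV, $T=\rho^2$ and $h(r,\nu)=r/(n-\nu)$. On $\mathcal K$ we have $r_0\le r\le r_0(n-\nu)^2/(n-k-1)^2$, so

$$\hat\sigma^2/\rho\le h_-\le h_+\le\rho\hat\sigma^2. \tag{A.9}$$

Theorem 2 now follows from case 2. ∎

### A.5. Proof of Theorem 5

We may assume that $\Delta>0$. Rescaling $y$ and the arguments of the $W_j$, we may also assume that $\bar h=1$. We keep the notation $C,N,u,e,a$ of Appendices A.1 and A.2, evaluated at $\hat\theta$, and write $\hat\beta=\hat\beta^{\rm GR}_{\hat\theta}$. The letter $K$ denotes constants that depend only on $\kappa$, $\gamma$ and $M$ and may change from line to line.

We will make the coefficients in a set $B$ very large. An ALE that keeps any other variable then has residuals almost orthogonal to the variables in $B$, whereas the optimized GRE does not.

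*Step 1: first-order conditions.* Let $i_j$ be the $j$th unit vector. Differentiating (A.1) gives $\partial G/\partial c_j=N'i_ji_j'N$. Also, $NRb=Rb-E\hat\beta=a$. Put

$$v=Nu,\qquad g=Cv,\qquad q_j=(NRN')_{jj}.$$

Then

$$u=v+Eg,\qquad\frac{\partial r}{\partial c_j}=-2a_jv_j,\qquad\frac{\partial\,\mathrm{df}}{\partial c_j}=q_j .$$

In operator norm, $\|E\|\le\kappa-1$ and $\|G\|\le\kappa$. Thus $\|N^{-1}\|\le\kappa$ and $\|N\|\le\kappa^2$, which gives $\kappa^{-3}\le q_j\le\kappa^5$.

The point $(r(\hat\theta),\mathrm{df}(\hat\theta))$ lies in $\mathcal K$, so the value $h$ at this point belongs to $[1/\gamma,1]$. The derivative of the criterion with respect to $c_j$ is $2\dot f_r\,(hq_j-a_jv_j)$. With $p_-=1/(\gamma\kappa^3)$ and $p_+=\kappa^5$, optimality on the cube implies

$$a_jv_j\le p_+\ \text{ if }c_j<1,\qquad a_jv_j\ge p_-\ \text{ if }c_j>0. \tag{A.10}$$

*Step 2: bounds by truncation.* This step adapts the truncation method of Stampacchia (1965). Define

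$$\epsilon_j=\min\{\sqrt{p_+},\,p_+/|a_j|\},\qquad\Omega=\max\{\|Ex\|:|x_j|\le\epsilon_j\text{ for all }j\},$$

where $p_+/0=\infty$. If $u_jv_j>0$, then (A.2) shows that $c_j<1$, that $a_j$ has the sign of $u_j$, and that $|u_j|\le|a_j|$. By (A.10), $|u_jv_j|\le|a_jv_j|\le p_+$. Hence

$$u_jv_j>0\ \Longrightarrow\ \min\{|u_j|,|v_j|\}\le\epsilon_j. \tag{A.11}$$

Write $v=v^{(0)}+v^{(1)}$, where $v_j^{(0)}$ is the point of $[-\epsilon_j,\epsilon_j]$ nearest to $v_j$. Split $u$ in the same way, and put $g^{(i)}=Cv^{(i)}$. By (A.11),

$$g_j^{(1)}(u_j-v_j^{(0)})\le0,\qquad|u_j^{(1)}|\le|u_j-v_j|=|(Eg)_j| .$$

The first inequality and $0\le c_j\le1$ give

$$\kappa^{-1}\|g^{(1)}\|^2\le g^{(1)\prime}Rg^{(1)}\le g^{(1)\prime}(v^{(1)}+Eg^{(1)})=g^{(1)\prime}(u-v^{(0)}-Eg^{(0)})\le\|g^{(1)}\|\,\Omega .$$

Thus $\|g^{(1)}\|\le\kappa\Omega$. It follows in turn that $\|Eg\|\le\kappa^2\Omega$, $\|u^{(1)}\|\le\kappa^2\Omega$ and $\|Eu\|\le\kappa^3\Omega$. Since $e=VEu$,

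$$\|g^{(1)}\|+\|u^{(1)}\|+\|e\|\le K\Omega. \tag{A.12}$$

*Step 3: choice of $\mu$ and $\beta^\circ$.* Let $\Delta_0=\max\{\|Es\|:\max_j|s_j|\le1\}$. Since $Q^2=EVE$, we have $\Delta_0\ge\Delta/\sqrt\kappa$. Choose a maximizer $s$ and a unit vector $\omega^\circ$ with $\omega^{\circ\prime}Es=\Delta_0$.

We use the standard decoupling argument (cf. Bourgain & Tzafriri, 1987). Assign each index independently to $A$ or $B$ with equal probabilities. Since $E$ has zero diagonal, $\sum_{i\in B,j\in A}\omega_i^\circ E_{ij}s_j$ has mean $\Delta_0/4$. Fix a partition for which it is at least this large.

Let $\omega$ agree with $\omega^\circ$ on $B$ and vanish on $A$, and put $\ell=R\omega$. Both estimators are equivariant under sign changes of the columns of $X$, so we may assume that all $\ell_j\ge0$. Then

$$\|\omega\|\le1,\qquad\|\ell\|\le\kappa,\qquad L:=\sum_{j\in A}\ell_j\ge\Delta_0/4 .$$

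The Pietsch factorization theorem (see Tropp, 2008, Theorem 2.2) states that, for any real matrix $Z$, there is a probability vector $\mu^\circ$ such that

$$\|Zx\|^2\le\frac\pi2\Big(\max_{\max_j|s_j|\le1}\|Zs\|^2\Big)\sum_j\mu_j^\circ x_j^2\quad\text{for all }x.$$

Apply it to $Z=E$, and define

$$\mu_j=\frac14\left\{\mu_j^\circ+\frac{\ell_j^2}{\|\ell\|^2}+\frac{\ell_j1(j\in A)}{L}+\frac1k\right\}.$$

These numbers are positive and sum to one. Write $\|x\|_\mu^2=\sum_j\mu_jx_j^2$ and $\mu(J)=\sum_{j\in J}\mu_j$. Then

$$\|Ex\|\le11L\|x\|_\mu,\qquad\ell_j^2\le4\kappa^2\mu_j,\qquad\ell_j\le4L\mu_j\ \ (j\in A). \tag{A.13}$$

For $t\ge4\sqrt{p_+}$ and $U>0$, put

$$t_j=t(1+L\sqrt{\mu_j}),\qquad\beta_j^\circ=\begin{cases}t_j&(j\in A)\\ t_j+U&(j\in B).\end{cases}$$

We will first choose $t$, depending only on $\kappa$, $\gamma$ and $M$. We then take $U$ large, depending also on the design and the $W_j$. All limits as $U\to\infty$ are uniform over the responses, criteria and minimizers allowed by (4.2).

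*Step 4: the residuals of the GRE.* Let $\zeta=b-\beta^\circ$, so that $\|\zeta\|_\mu\le M$ and $a=\beta^\circ+\zeta+e$. Since $\epsilon_j\le\sqrt{p_+}$, (A.13) gives $\Omega\le KL$. Together with (A.12), this shows that $\zeta,e,u,g$ and $v$ are bounded independently of $U$. Hence, for $j\in B$,

$$a_j\to\infty,\qquad1-c_j=u_j/a_j\to0\qquad(U\to\infty). \tag{A.14}$$

For large $U$, we thus have $a_j\ge t$ and $c_j>0$ on $B$. By (A.10), $g_j>0$ on $B$.

Define the exceptional set

$$J=\{j\in A:|\zeta_j|+|e_j|+|u_j^{(1)}|>t_j/4\}.$$

Using $t_j\ge t$, $t_j\ge tL\sqrt{\mu_j}$ and (A.12), we obtain

$$\sqrt{\mu(J)}\le\frac4t\left(M+\frac{\|e\|+\|u^{(1)}\|}{L}\right)\le\frac Kt. \tag{A.15}$$

For $j\in A\setminus J$, we have $3t_j/4\le a_j\le5t_j/4$ and

$$\hat\beta_j=a_j-u_j\ge\tfrac34t_j-\sqrt{p_+}\ge t_j/2 .$$

Consequently $c_j=\hat\beta_j/a_j\ge2/5$, and (A.10) gives

$$g_j\ge\frac{c_jp_-}{a_j}\ge\frac{p_-}{4t_j}\qquad(j\in A\setminus J). \tag{A.16}$$

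Every $j\notin J$ now satisfies $\epsilon_j\le K/t$. By (A.13) and (A.15), the bound on $\Omega$ improves to $\Omega\le11L\|\epsilon\|_\mu\le KL/t$. Therefore, by (A.12), (A.13) and (A.15),

$$\sum_{j\in J}\ell_j|g_j|\le4\sqrt{p_+}\,L\mu(J)+2\kappa\sqrt{\mu(J)}\,\|g^{(1)}\|\le\frac{KL}{t^2}. \tag{A.17}$$

If $t$ is large enough, (A.13) and (A.15) also give $\sum_{j\in A\setminus J}\ell_j\ge L/2$. Moreover, $\sum_{j\in A}\ell_jt_j\le tL(1+\|\ell\|)\le2\kappa tL$. The Cauchy–Schwarz inequality yields

$$\sum_{j\in A\setminus J}\frac{\ell_j}{t_j}\ge\frac{(L/2)^2}{2\kappa tL}=\frac{L}{8\kappa t}. \tag{A.18}$$

Since $u=(v-g)+Rg$,

$$\omega'u=\sum_{j\in B}\omega_j(1-c_j)v_j+\ell'g .$$

The first sum tends to zero by (A.14), and the terms of $\ell'g$ with $j\in B$ are nonnegative. By (A.16)–(A.18),

$$\omega'u\ge\frac{p_-L}{32\kappa t}-\frac{KL}{t^2}-o(1).$$

Fix a sufficiently large $t=t(\kappa,\gamma,M)$, and put $\delta_1=p_-/(128\kappa t)$. For all large $U$,

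$$\omega'u\ge2\delta_1L. \tag{A.19}$$

*Step 5: separation from the adaptive-Lasso path.* Let $\beta^*=\hat\beta^{\rm AL}_\lambda$ for any $\lambda\ge0$, and put $u^*=R(b-\beta^*)$. Suppose that

$$\|X(\beta^*-\hat\beta)\|<\delta_1L/\sqrt\kappa .$$

Then $\|\beta^*-\hat\beta\|<\delta_1L$ and $\|u^*-u\|<\delta_1L$. By (A.19), $\omega'u^*>\delta_1L$. Also,

$$\sum_{j\in A\setminus J}\ell_j\beta_j^*\ge\frac{tL}4-\kappa\delta_1L>0,$$

so $\beta_i^*\ne0$ for some $i\in A$.

The optimality conditions for (1.2) give $\lambda W_i(|b_i|)=|u_i^*|$. Both $|u_i^*|$ and $|b_i|$ are bounded independently of $U$. Since $W_i$ is positive and nonincreasing, $\lambda$ is also bounded independently of $U$. Hence, for $j\in B$,

$$|u_j^*|\le\lambda W_j(|b_j|)\to0\qquad(U\to\infty).$$

As $\omega$ is supported on $B$, this contradicts $\omega'u^*>\delta_1L$ once $U$ is large enough.

For such $U$, every adaptive-Lasso fit is at distance at least $\delta_1L/\sqrt\kappa\ge\delta_1\Delta/(4\kappa)$ from $X\hat\beta$. This proves (4.1) with $\delta=\delta_1/(4\kappa)$. ∎

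### A.6. Proofs of Corollaries 1 and 2

*Corollary 1.* Statement 1 implies statement 2 by the discussion after Theorem 3, and statement 2 clearly implies statement 3.

Suppose that statement 1 fails, so that $\Delta>0$. Write a centered response as $y=Xb+y_\perp$, where $X'y_\perp=0$. Each fixed $y_\perp\ne0$ determines $r_0$, $h_-$ and $h_+$. Theorem 5, with $\bar h=h_+$, $\gamma=h_+/h_-$ and $M=1$, gives a set of vectors $b$ of positive measure for which no optimized GRE lies on the adaptive-Lasso path. By Fubini's theorem, statement 3 fails. ∎

*Corollary 2, part 1.* Since $\rho\le2$ and $\mathbb E\hat\sigma^2=\sigma^2$, Theorem 2 gives the upper bound.

The variable $\hat\sigma^2/\sigma^2$ has mean one and second moment at most three. The Paley–Zygmund and Markov inequalities give

$$\Pr(1/4\le\hat\sigma^2/\sigma^2\le8)\ge\frac3{16}-\frac18=\frac1{16}.$$

On this event, (A.9) gives $\sigma^2/8\le h_-\le h_+\le16\sigma^2$.

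Apply Theorem 5 with $\bar h=16\sigma^2$, $\gamma=128$ and $M^2=\kappa/8$, and take $\beta=\beta^\circ$. Then $\mathbb E\|b-\beta^\circ\|_\mu^2=\sigma^2\sum_j\mu_jV_{jj}\le\kappa\sigma^2$, so the first condition in (4.2) holds with probability at least $1/2$. Since $b$ and $\hat\sigma^2$ are independent, (4.1) holds with probability at least $1/32$. Hence $\mathcal D(X)\ge\delta^2\Delta^2/2$.

*Corollary 2, part 2.* Put $m=n-1$. In an orthonormal basis of the space of centered vectors, the unscaled design is an $m\times k$ standard normal matrix. For $x>0$, its singular values lie in $[\sqrt m-\sqrt k-x,\ \sqrt m+\sqrt k+x]$ with probability at least $1-2\exp(-x^2/2)$ (Davidson & Szarek, 2001, Theorem II.13). On that event, the column lengths lie in the same interval.

Fix $x$, and put $\epsilon=(\sqrt k+x)/\sqrt m$. For large $n$, we have $\epsilon\le4/5$. On the above event, the eigenvalues of $R$ lie in $[1/\kappa,\kappa]$, where

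$$\kappa=\left(\frac{1+\epsilon}{1-\epsilon}\right)^2\le81,\qquad\kappa-1\le100\epsilon .$$

Part 1 then applies with the constant $\delta_{81}$, and (2.2) gives

$$\frac1{81}\sum_{i\ne j}R_{ij}^2\le\Delta^2\le10^4(1+x)^2\frac{k^2}{m}.$$

The off-diagonal entries of $R$ are identically distributed, and $\sqrt nR_{12}$ converges in law to $N(0,1)$. For $z>0$, Markov's inequality shows that more than half of them satisfy $nR_{ij}^2<z$ with probability at most $2\Pr(nR_{12}^2<z)$. Outside that event,

$$\sum_{i\ne j}R_{ij}^2\ge\frac{zk(k-1)}{2n}\ge\frac{zk^2}{4n}.$$

Taking $x$ large and $z$ small makes the limiting exceptional probabilities arbitrarily small, which proves the assertion. ∎
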